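# THE PRICE OF STAYING STABLE: A TIGHT EXPONENTIAL BOUND FOR LEARNING TO SWITCH AMONG SINGLE-INPUT CONTROLLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that samples its controller from a fixed library can keep every policy mean-square stable by limiting each update with a Lyapunov certificate. This safeguard leaves open how many updates are needed to reach a good policy. We determine that number, up to the constant in the exponent, for single-input linear plants with $n$ states. Let $h$ bound the library size, the closed-loop norms, and the undiscounted state energy along some path from the uniform policy to the target. For large $n$ and $h\ge n^C$, the worst-case number of certified updates, under the best choice of directions, is $h^{\Theta(n)}$. The lower bound also covers every trust-region method with stable iterates and a sufficiently small constant radius. It holds on instances where every convex combination of the gains is stabilizing, the optimal policy is a single controller, and unconstrained exact policy gradient minimizes the discounted cost to accuracy $\varepsilon$ in $O(h^2/\varepsilon)$ steps. Finally, deciding whether a given controller can be reached by certified updates is PSPACE-complete.

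## 1 INTRODUCTION

Random switching turns a finite library of feedback gains into a continuous family of policies. Zaki et al. (2022) learn the switching distribution by softmax policy gradient. Anonymous (2026), which we call the *source paper*, specializes this approach to linear plants. It proves convergence under a gradient-dominance inequality and further regularity conditions. Separately, it gives a step-size rule under which `StableSwitch-PG` never leaves the set of mean-square stable policies. The rule accepts any update direction. It follows a common pattern in safe learning, where each new policy must lie in a region certified from the current one (Achiam et al. (2017); Berkenkamp et al. (2017); Chow et al. (2018)).

The natural next step is to combine the two guarantees into an efficient method whose iterates are all stable. This is possible when the gain itself is optimized (Fazel et al. (2018)). For a library, one might hope to achieve it with better directions or sharper certificates.

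Existing negative results do not settle the question. Optimizing a mixture of policies is NP-hard (Vlassis et al. (2012); Banijamali et al. (2019)), but this concerns locating the optimum. Li et al. (2021) show that softmax policy gradient can take exponential time, which leaves other update directions open. Stabilizing decentralized gains can form exponentially many components (Feng & Lavaei (2019)), whereas the stabilizing state-feedback gains of a controllable single-input plant form a connected set (Bu et al. (2019)). Static output-feedback stabilization was recently proved NP-hard, even with one input (Löfberg (2026); see also Barkai & Shames (2026) and Ahmadi et al. (2026)). These control-theoretic obstructions arise from unstable deterministic closed loops. We know of no earlier lower bound on the number of stability-preserving updates that holds for all directions when the optimum is known and reachable.

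Our construction uses several established ideas. The second-moment criterion is a form of the classical one for random-coefficient autoregressions (Willems & Blankenship (1971); Anděl (1976); Nicholls & Quinn (1982)). Quadratic encodings of combinatorial constraints on a simplex go back to Motzkin & Straus (1965). Exponential diameter and PSPACE-complete connectivity are known for Boolean solution spaces (Gopalan et al. (2009)), and error-correcting codes have been used to make such problems robust (Hirahara & Ohsaka (2024)). The new ingredient is a single-input library that realizes a prescribed quadratic constraint through switching noise alone, with state dimension linear in the rank of the constraint.

**Contributions.** First, for single-input plants, we show that a path of state energy at most $h$ can be replaced by $h^{O(n)}$ steps obeying the source paper's rule, when the library size and closed-loop norms are at most $h$ and the initial policy is uniform. Second, for large $n$ and $h\ge n^C$, we construct instances on which $h^{\Omega(n)}$ certified updates are necessary to remove a tenth of the optimality gap. These instances satisfy the source paper's gradient-dominance and finite-variance conditions, so those conditions cannot yield a polynomial guarantee for stability-preserving learning. Third, we prove that reachability by certified updates is PSPACE-complete, already with one input.

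## 2 PROBLEM STATEMENT AND NOTATION

Consider $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$, a scalar input, and $B\ne0$. A library consists of row vectors $K_1,\dots,K_M$, with closed loops $F_m=A-BK_m$. A *policy* is a distribution $p$ on the library. It draws $\sigma(t)\sim p$ independently at every time and applies $u_t=-K_{\sigma(t)}x_t$. We write $e_m$ for the $m$th basis vector and $p_\theta=\operatorname{softmax}(\theta)$. Matrix norms are operator norms.

**Performance objective.** For $\gamma\in(0,1)$, we use identity weights and $x_0\sim\mathcal N(0,I)$:
$$J(p)=\mathbb E\sum_{t\ge0}\gamma^t\big(\|x_t\|^2+u_t^2\big),\qquad J^\star=\min_pJ(p).$$
Let $\mathcal A_m(p)$ be the derivative of $J$ at $p$ in the direction $e_m-p$. Then $\partial J(p_\theta)/\partial\theta_m=p_\theta(m)\mathcal A_m(p_\theta)$.

**State energy.** Define
$$\mathcal T_p(Y)=\sum_mp(m)F_mYF_m^\top,\qquad Y_p=\sum_{t\ge0}\mathcal T_p^t(I),\qquad \mathcal E(p)=\operatorname{Tr}Y_p=\sum_{t\ge0}\mathbb E\|x_t\|^2 .$$
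The policy is mean-square stable (MSS) exactly when $\mathcal E(p)<\infty$. For any linear map $\mathcal U$ that preserves positive semidefiniteness, telescoping gives
$$Y\succeq0,\quad Y-\mathcal U(Y)\succeq cI,\quad c>0\quad\Longrightarrow\quad\sum_{t\ge0}\mathcal U^t(I)\preceq Y/c.\tag{1}$$

**Stability-preserving updates.** We distinguish three classes of updates $p\to p'$.

1. A *StableSwitch step* starts at an MSS policy $p_\theta$ and moves to any $p_{\theta'}$ with
$$\|\theta'-\theta\|_1<\frac{2\lambda_{\min}(\mathcal Q)}{\max_m\|F_m^\top SF_m\|},\qquad\text{where } S-\sum_mp_\theta(m)F_m^\top SF_m=\mathcal Q\succ0.\tag{2}$$
This is the rule of Theorem 7 in the source paper. For $\mathcal Q=I$ we have $\operatorname{Tr}S=\mathcal E(p_\theta)$.
2. An update is *Lyapunov-certified* if one matrix $S\succ0$ satisfies $S\succ\sum_mq(m)F_m^\top SF_m$ for both $q=p$ and $q=p'$.
3. An update is *$\varrho$-safe* if $p$ and $p'$ are MSS and either $\|p-p'\|_1\le\varrho$ or the whole segment $[p,p']$ is MSS.

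The source paper shows that the first class is contained in the second. The second is contained in the third for every $\varrho>0$, since the Lyapunov inequality is linear in $q$. By Pinsker's inequality, the third also covers KL trust regions of radius $\varrho^2/2$ with stable iterates. We prove the upper bound for the smallest class and the lower bound for the largest.

## 3 AN UPPER BOUND FOR SINGLE-INPUT PLANTS

Let $\bar K_p=\sum_mp(m)K_m$ and $\bar F_p=A-B\bar K_p$. With one input,
$$\mathcal T_p(Y)=\bar F_pY\bar F_p^\top+\operatorname{Tr}(V_pY)BB^\top,\qquad V_p=\sum_mp(m)(K_m-\bar K_p)^\top(K_m-\bar K_p).\tag{3}$$
In particular, $\bar F_p$ is Schur stable whenever $p$ is MSS.

**Lemma 1 (Scalar noise loop).** *Let $\bar F$ be Schur stable, $V\succeq0$, and $\mathcal U(Y)=\bar FY\bar F^\top+\operatorname{Tr}(VY)BB^\top$. Put*
$$Y^0=\sum_{t\ge0}\bar F^t(\bar F^t)^\top,\qquad W=\sum_{t\ge0}\bar F^tBB^\top(\bar F^t)^\top,\qquad\Phi=\operatorname{Tr}(VW).$$
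*The series $\sum_t\mathcal U^t(I)$ converges if and only if $\Phi<1$. Its sum is then $Y^0+s_VW$, where $s_V=\operatorname{Tr}(VY^0)/(1-\Phi)$. Moreover, every $Y=Y^0+sW$ with $s\ge s_V$ satisfies $Y-\mathcal U(Y)\succeq I$.*

Thus stable policies with the same mean gain have certificates on a common ray, and the larger certificate works for both. This survives a small change in the mean.

**Lemma 2 (Nearby means).** *Suppose $\|F_m\|\le h$ for all $m$, $\mathcal E(p),\mathcal E(q)\le h$, and $\|\bar F_p-\bar F_q\|\le1/(8h^2)$. Then some $Y\succeq0$ with $\operatorname{Tr}Y\le2h$ satisfies $Y-\mathcal T_{p'}(Y)\succeq I/2$ for every $p'\in[p,q]$.*

By Lemma 2, it is enough to cover the $n$-dimensional space of mean gains, however large the library is.

**Theorem 1 (Upper bound).** *Suppose $\|F_m\|\le h$ for all $m$, and a continuous path with $\mathcal E\le h$ joins $p_{\theta_0}$ to a policy $p^\dagger$. Let $p_{\min}=\min_mp_{\theta_0}(m)$ and $0<\nu\le1/(8h^3)$. Then some sequence of at most*
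$$(33h^3)^{n+1}M\log\frac1{\nu p_{\min}}$$
*StableSwitch steps, with $\mathcal Q=I$, leads from $\theta_0$ to a policy within $\ell_1$-distance $2\nu$ of $p^\dagger$.*

Theorem 1 asserts that suitable directions exist; they need not be gradients. The rest of the paper shows that its exponent has the right order.

## 4 ENCODING CONSTRAINTS IN A CONTROLLER LIBRARY

### 4.1 Delay-Line Libraries

Let $x_t=(y_{t-1},\dots,y_{t-n})^\top$ and $B=e_1$. A real polynomial $v_m(z)=\sum_{j=1}^nv_{m,j}z^j$ defines the closed loop
$$y_t=\sum_{j=1}^nv_{m,j}\,y_{t-j}.$$
We identify a polynomial with its coefficient row, whose Euclidean norm is $\|v\|$. One controller is named $\star$. The plant is $A=F_\star$, so that $K_m=v_\star-v_m$. This plant is controllable because it is a state feedback of a shift register.

Write $\bar v_p=\sum_mp(m)v_m$, and let $\int$ denote the average over $|z|=1$.

**Lemma 3 (Stability criterion).** *Suppose $\|v_m\|\le2$ for all $m$, and $|1-\bar v_p|\ge\nu$ on the closed unit disk, with $0<\nu\le1$. Then $\bar F_p$ is Schur stable, and $p$ is MSS if and only if*
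$$\Psi(p):=\int\frac{\sum_mp(m)|v_m|^2-1}{|1-\bar v_p|^2}<0.\tag{4}$$
*In that case $\mathcal E(p)=O(n^{10}\nu^{-4}/|\Psi(p)|)$.*

We will arrange for $\Psi$ to vanish at zeroth and first order in a small parameter, and then prescribe its second-order term.

### 4.2 Quadratic Constraints

Fix
$$\phi(\zeta)=a_1\zeta-a_5\zeta^5,\qquad a_1=\tfrac{2499}{2501},\qquad a_5=\tfrac{100}{2501},\qquad\chi=2a_1a_5.$$
Since $a_1^2+a_5^2=1$, we have $|\phi|^2=1-\chi\operatorname{Re}\zeta^4$ on the unit circle.

Let $\mathcal L$ be a finite set of *labels*. A function on $\mathcal L$ extends linearly to distributions $\pi$ on $\mathcal L$. Suppose $T:\mathcal L\to[0,1]$ and a quadratic function $f\ge0$ of $\pi$ satisfy
$$f(\pi)-T(\pi)=\chi\sum_{j=1}^r\alpha_j(\pi)\beta_j(\pi),\qquad\sum_{j=1}^r\big(|\alpha_j(\ell)|+|\beta_j(\ell)|\big)\le1\quad(\ell\in\mathcal L).\tag{5}$$
Suppose also that $L=\lfloor n/10\rfloor>2r$, and put $\zeta=z^L$. Given $0<\delta\le1$, let $\epsilon=c_1\delta$ and $\kappa=1-\epsilon^3$, where $c_1$ is a small absolute constant. Define
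$$g_\ell(z)=\sum_{j=1}^rz^j\big(\alpha_j(\ell)\zeta^2-\beta_j(\ell)\zeta^6\big),\qquad\psi_\ell=\tfrac12\big(T(\ell)-\delta-\|g_\ell\|^2\big).$$
The library consists of
$$v_{\ell,s}=s(1+\epsilon^2\psi_\ell)\phi(\zeta)+\epsilon g_\ell(z)\quad(\ell\in\mathcal L,\ s=\pm1),\qquad v_\star=\kappa\zeta^{10}.\tag{6}$$
Controllers other than $\star$ may occur in several copies.

Write a policy as $p=\lambda e_\star+(1-\lambda)q$, where $q(\star)=0$. Let $\pi$ be the distribution of the label under $q$, and let $b=\mathbb E_q[s(1+\epsilon^2\psi_\ell)]$. Call $p$ *balanced* if each label has equal mass on its two signs. Balanced policies have $b=0$.

**Proposition 1 (Realization).** *There are absolute rational constants $c_0,c_1\in(0,1/20]$ for which the following hold.*

*(i) Every $\bar F_p$ is Schur stable, and every $v_m$ has coefficient $\ell_1$-norm at most $2$.*

*(ii) If $p$ is MSS and $|b|,\lambda\le c_0$, then $|b|\le c_0/2$, $f(\pi)\le4\delta$, and $\lambda T(\pi)\le8\delta$.*

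*(iii) If $p$ is balanced and $f(\pi)+2\lambda T(\pi)\le\delta/2$, then $\mathcal E(p)=O(n^{10}\epsilon^{-15})$.*

Part (ii) surrounds the nearly balanced policies with an unstable layer of constant thickness. Inside it, the learner must remain near the zero set of $f$, and can put substantial mass on $\star$ only where $T$ is small. Part (iii) shows that these permitted moves are stable.

### 4.3 Transition Systems

A *transition system* of size $(N_0,U_0)$, with $U_0\ge N_0\ge2$, has $N_0$ variables $w_i\in\{0,\dots,U_i\}$ and at most $N_0$ linear equations with integer data. All ranges, coefficients and constants are at most $U_0$ in absolute value. Two lists of coordinates, of equal length at most $N_0$, define $\operatorname{in}(w)$ and $\operatorname{out}(w)$.

Solutions $w,w'$ are *adjacent* if $\operatorname{out}(w)=\operatorname{in}(w')$ or $\operatorname{out}(w')=\operatorname{in}(w)$. We fix a start solution $w^{\rm s}$ and a goal solution $w^{\rm g}$. Their graph distance is $D\in\{0,1,\dots,\infty\}$.

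**Proposition 2 (Embedding).** *There are absolute constants $C_1,\varrho_0>0$ with the following property. Given a transition system and $n\ge C_1N_0$, let $h_0=(nU_0)^{C_1}$. In time polynomial in $n$ and $U_0$, one can construct a rational library of the form (6), with $M\le h_0$ and $\epsilon\le1/N_0$, whose uniform policy $p_0$ is MSS and satisfies the following.*

*(i) If $D<\infty$, a continuous path with $\mathcal E\le h_0$ joins $p_0$ to $e_\star$.*

*(ii) If $p_0,\dots,p_k$ are MSS, consecutive policies are within $\ell_1$-distance $\varrho_0$, and $k<D$, then $p_k(\star)\le1/20$.*

The policy stores solutions in three registers. It advances by moving mass into an empty register, and $f$ forces the solution loaded there to be adjacent to the current one. The state dimension need only be linear in the number of variables, whatever their ranges. This is what makes the next bound tight.

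## 5 LOWER BOUNDS FOR STABILITY-PRESERVING LEARNING

### 5.1 Number of Updates

**Theorem 2 (Lower bound).** *There are absolute constants $c,C,\varrho_0>0$ such that the following holds for every $\gamma\in(0,1)$, every $n\ge n_0(\gamma)$, and every $h\ge n^C$. There is a controllable single-input plant with $n$ states and a library of $M\le h$ gains, with $\|F_m\|\le2$, having these properties.*

*(a) Every convex combination of the gains is Schur stabilizing.*

*(b) The cost is finite for every policy and has a unique minimizer $e_\star$. Every policy satisfies*
$$J(p)-J^\star\le-2\mathcal A_\star(p).\tag{7}$$
*The trajectory-based gradient estimator has uniformly bounded variance. Exact gradient descent from $\theta_0=0$, with a step size $\eta$ depending only on $\gamma$, satisfies $J(p_{\theta_k})-J^\star\le8M^2/(\eta k)$.*

*(c) A continuous path with $\mathcal E\le h$ joins the uniform policy $p_0$ to $e_\star$.*

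*(d) Every sequence of $\varrho_0$-safe updates from $p_0$ satisfies, for all $k\le h^{cn}$,*
$$p_k(\star)\le\tfrac1{20},\qquad J(p_k)-J^\star\ge0.9\,\big(J(p_0)-J^\star\big)\ge1.$$

Part (d) is a statement about all sequences of policies. It therefore applies to learners that know the model, know the optimum, and have unlimited computation. For $h=n^C$, ignoring stability gives a polynomial number of updates, while preserving it requires $n^{\Omega(n)}$.

Inequality (7) is equation (13) of the source paper with constant $2$. That paper's convergence theorems use its matrix-valued Assumption 1 only through this inequality. We do not claim the matrix-valued assumption itself. The variance bound is its Assumption 2.

Taking $\nu=1/(8h^3)$ in Theorem 1 and combining it with Theorem 2 gives the following.

**Corollary 1 (Worst-case complexity).** *Let $n$ be large and $h\ge n^C$. Consider single-input instances with $M\le h$ and $\|F_m\|\le h$, in which a path with $\mathcal E\le h$ joins the uniform policy to a target. The minimum number of updates needed to come within $\ell_1$-distance $1/h$ of the target is $h^{\Theta(n)}$ in the worst case. This holds for StableSwitch steps, for Lyapunov-certified updates, and for $\varrho_0$-safe updates.*

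**Remark 1.** Some restriction on the updates is necessary, since an unrestricted learner can jump directly to the stable policy $e_\star$. We have not optimized the constant $\varrho_0$.

### 5.2 Deciding Reachability

**Theorem 3 (Reachability).** *Given a rational single-input plant, a rational library, and a member $\star$, it is PSPACE-complete to decide whether finitely many Lyapunov-certified updates lead from the uniform policy to $e_\star$. Hardness holds even if every convex combination of the gains is Schur stabilizing and one of the following is promised:*

- *a path with $\mathcal E\le n^{O(1)}$ joins the uniform policy to $e_\star$; or*
- *no sequence of $\varrho_0$-safe updates from the uniform policy gives $\star$ probability above $1/20$.*

The stability of any one policy can be checked in polynomial time by solving a Lyapunov equation. Theorem 3 shows that the difficulty lies in connecting two policies already known to be stable.

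## 6 CONCLUSION AND FUTURE WORK

For single-input libraries in the regime of Corollary 1, stability-preserving learning requires $h^{\Theta(n)}$ updates in the worst case. Better directions and sharper common Lyapunov certificates can improve only the constant in the exponent. The obstruction comes from randomization, since every averaged gain in the construction is stabilizing.

It remains open to find the best constant in the exponent, the corresponding order for several inputs, and the largest trust radius for which the lower bound persists.

## A PROOFS FOR THE UPPER BOUND

### A.1 Proof of Lemma 1

For $Y=Y^0+sW$,
$$Y-\mathcal U(Y)=I+\big((1-\Phi)s-\operatorname{Tr}(VY^0)\big)BB^\top .$$
If $\Phi<1$, this is at least $I$ for $s\ge s_V$, so the series converges by (1).

Conversely, suppose the series converges to $Y$. Then $Y=I+\mathcal U(Y)$, which gives $Y=Y^0+sW$ with $s=\operatorname{Tr}(VY)\ge0$. Hence $(1-\Phi)s=\operatorname{Tr}(VY^0)$. If $V\ne0$, the right side is positive, so $\Phi<1$ and $s=s_V$. If $V=0$, then $\Phi=s=s_V=0$. □

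### A.2 Proof of Lemma 2

Let $\mathcal U(Y)=\bar F_pY\bar F_p^\top+\operatorname{Tr}(V_qY)BB^\top$. By (3),
$$\|\mathcal U(Y)-\mathcal T_q(Y)\|\le2h\|\bar F_p-\bar F_q\|\,\|Y\|\le\|Y\|/(4h).$$
Thus $Y_q-\mathcal U(Y_q)\succeq\frac34I$. By (1), $Y'=\sum_t\mathcal U^t(I)$ has trace at most $2h$.

Apply Lemma 1 with $\bar F=\bar F_p$. Both $Y_p$ and $Y'$ have the form $Y^0+sW$; let $Y$ be the one with the larger $s$. Then $\operatorname{Tr}Y\le2h$, $Y-\mathcal T_p(Y)\succeq I$, and $Y-\mathcal U(Y)\succeq I$. The displayed estimate gives $Y-\mathcal T_q(Y)\succeq I/2$. Linearity in the policy completes the proof. □

### A.3 Proof of Theorem 1

Consider chains from $p_{\theta_0}$ to $p^\dagger$ in $\{\mathcal E\le h\}$ whose consecutive mean matrices are within $1/(8h^2)$. Such a chain exists by uniform continuity of the given path. In a shortest chain, nonconsecutive means are more than $1/(8h^2)$ apart.

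All means lie in a ball of radius $2h$ in the $n$-dimensional affine space $\{A-BK\}$. Volume comparison bounds the number of even-indexed members by $(1+32h^3)^n$. The chain therefore has at most $2(33h^3)^n$ segments.

Replace each point $p$ of these segments by $p'=(1-\nu)p+\nu p_{\theta_0}$. This fixes the starting point and moves the endpoint by at most $2\nu$. For the matrix $Y$ that Lemma 2 assigns to the segment,
$$\|\mathcal T_{p'}(Y)-\mathcal T_p(Y)\|\le\nu h^2\|Y\|\le1/4.$$
Hence $\mathcal E(p')\le8h$. With $\mathcal Q=I$, the denominator in (2) is at most $8h^3$, so steps of $\ell_1$-length $1/(8h^3)$ are permitted.

Use the logits $\log p'$, shifted by the constant that matches $\theta_0$. On each segment, every coordinate of $p'$ is monotone and lies in $[\nu p_{\min},1]$. The logit curve thus has $\ell_1$-length at most $M\log(1/(\nu p_{\min}))$. It can be traversed in at most $9h^3M\log(1/(\nu p_{\min}))$ steps. Multiplying by the number of segments gives the bound. □

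## B PROOFS FOR THE ENCODING

### B.1 Proof of Lemma 3

Drop the subscript $p$. Let $Z$ be the downward shift and $\Xi=(I-zZ)^{-1}$, so that $\bar F=Z+e_1\bar v$. For $|z|\le1$ we have $\|\Xi\|\le n$ and $\Xi e_1=(1,z,\dots,z^{n-1})^\top$. The rank-one update formulas give
$$\det(I-z\bar F)=1-\bar v(z),\qquad(I-z\bar F)^{-1}e_1=\frac{\Xi e_1}{1-\bar v(z)},\qquad\|(I-z\bar F)^{-1}\|\le\frac{3n^2}\nu .$$
Thus $\bar F$ is Schur stable. Parseval's identity gives $\operatorname{Tr}W\le\operatorname{Tr}Y^0\le9n^5/\nu^2$ and
$$\Phi=\int\frac{\sum_mp(m)|v_m|^2-|\bar v|^2}{|1-\bar v|^2}=\Psi+\int\operatorname{Re}\frac{1+\bar v}{1-\bar v}=\Psi+1.$$
The last equality is the mean-value property, with $\bar v(0)=0$.

Lemma 1 now gives the criterion. Since $\|V\|\le4$, it also gives $\mathcal E\le\operatorname{Tr}Y^0+4(\operatorname{Tr}Y^0)^2/|\Psi|$. Finally, $|\Psi|\le1$ when $\Psi<0$, because $\Phi\ge0$. □

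### B.2 Proof of Proposition 1

All implied constants are absolute. We choose $c_0$ first and then take $c_1$ sufficiently small. By (5), $|\psi_\ell|\le1$ and $g_\ell$ has coefficient $\ell_1$-norm at most $1$.

**Part (i).** We have $\operatorname{Re}\phi(e^{i\omega})=a_1\cos\omega-a_5\cos5\omega$. For $|\omega|\le\pi/10$ this is at most $a_1$. For $\pi/10\le|\omega|\le\pi$ it is at most $0.952+0.04<a_1$. Oddness and the maximum principle give $|\operatorname{Re}\phi|\le a_1$ on the closed disk.

Consequently $\operatorname{Re}v_{\ell,s}\le(1+\epsilon^2)a_1+\epsilon\le\kappa$. Also $\operatorname{Re}v_\star\le\kappa$. Hence $|1-\bar v_p|\ge\epsilon^3$ on the closed disk for every $p$. The coefficient bound is immediate from (6), and Lemma 3 applies with $\nu=\epsilon^3$.

**Separating the controller $\star$.** Assume $|b|\le1/20$, and allow any $\lambda\in[0,1]$. Put
$$\xi=\zeta^{10},\qquad\bar\lambda=\kappa\lambda,\qquad\Theta=\frac{1-\lambda}{1-\bar\lambda\xi}.$$
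Then $|\Theta|\le1$. Let $P$ be the probability measure on the circle with density $(1-\bar\lambda^2)/|1-\bar\lambda\xi|^2$.

With $G=\mathbb E_q[g_\ell]$, we have $\bar v_q=b\phi+\epsilon G$, $|\bar v_q|\le1/2$, and $1-\bar v_p=(1-\bar\lambda\xi)(1-\Theta\bar v_q)$. Therefore
$$(1-\bar\lambda^2)\Psi(p)=(1-\lambda)\mathcal I-\lambda(1-\kappa^2)\mathcal I',\tag{8}$$
where
$$\mathcal I=\int\frac{\mathbb E_q|v|^2-1}{|1-\Theta\bar v_q|^2}\,dP,\qquad\mathcal I'=\int\frac{dP}{|1-\Theta\bar v_q|^2}\in[\tfrac14,4].$$

**Expansion in $\epsilon$.** Let $\tilde G=\mathbb E_q[sg_\ell]$ and $\Pi=1/(1-b\Theta\phi)$. A superscript $*$ denotes complex conjugation. Uniformly on the circle,
$$\mathbb E_q|v|^2-1=(|\phi|^2-1)+2\epsilon\operatorname{Re}(\phi^*\tilde G)+\epsilon^2\,\mathbb E_q\big[2\psi_\ell|\phi|^2+|g_\ell|^2\big]+O(\epsilon^3),$$
$$|1-\Theta\bar v_q|^{-2}=|\Pi|^2\Big(1+2\epsilon\operatorname{Re}(\Theta\Pi G)+\epsilon^2\big(|\Theta\Pi G|^2+2\operatorname{Re}[(\Theta\Pi G)^2]\big)\Big)+O(\epsilon^3).$$
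We multiply these expansions and integrate each order.

*Order zero.* The contribution is $\mathcal I_0=\int(|\phi|^2-1)|\Pi|^2dP$. It vanishes at $b=0$, since $P$ depends only on $\zeta^{10}$. It is even in $b$, by the substitution $\zeta\mapsto-\zeta$. Its coefficient of $b^2$ is
$$\int(|\phi|^2-1)\big(|\Theta\phi|^2+2\operatorname{Re}[(\Theta\phi)^2]\big)\,dP.$$
At $\lambda=0$ this equals $\chi^2/2$. Indeed, $|\phi|^2-1=-\chi\operatorname{Re}\zeta^4$, while $\phi^2$ contains only $\zeta^2,\zeta^6,\zeta^{10}$. For small $\lambda$, it follows that $\mathcal I_0=b^2(\chi^2/2+O(\lambda)+O(b^2))$. Choose $c_0$ so that
$$\mathcal I_0\ge\chi^2b^2/4\qquad\text{whenever }|b|,\lambda\le c_0.\tag{9}$$

*Order one.* The functions $\phi,\Theta,\Pi$ and the density of $P$ depend only on $z^L$. Neither $G$ nor $\tilde G$ contains an exponent divisible by $L$. The contribution is therefore zero.

*Order two.* Replacing $\Pi$ by $1$ changes the coefficient by $O(|b|)$ and leaves
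$$\int\Big(\mathbb E_q[2\psi_\ell|\phi|^2+|g_\ell|^2]+4\operatorname{Re}(\phi^*\tilde G)\operatorname{Re}(\Theta G)+(|\phi|^2-1)\big(|\Theta G|^2+2\operatorname{Re}[(\Theta G)^2]\big)\Big)dP.$$
Both $\Theta$ and $P$ depend only on $z^{10L}$. In the remaining polynomial factors, only exponents divisible by $10L$ contribute. There are four cases.

- The exponents of $|\phi|^2$ and $|g_\ell|^2$ have absolute value below $5L$. The first term gives $\mathbb E_q[2\psi_\ell+\|g_\ell\|^2]=T(\pi)-\delta$.
- Every exponent of $\phi^*\tilde GG$ or $\phi^*\tilde GG^*$ is within $2r<L$ of an odd multiple of $L$. The second term gives zero.
- The exponents of $(|\phi|^2-1)G^2$ lie in $[2,2r]$ modulo $L$. This term also gives zero.
- The part of $(|\phi|^2-1)|G|^2$ with exponents divisible by $L$ is
$$-\chi\operatorname{Re}\zeta^4\sum_j\big(\alpha_j(\pi)^2+\beta_j(\pi)^2-2\alpha_j(\pi)\beta_j(\pi)\operatorname{Re}\zeta^4\big).$$
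It has degree at most $8$ in $\zeta$, and its constant term is $f(\pi)-T(\pi)$ by (5).

Altogether,
$$\mathcal I=\mathcal I_0+\epsilon^2\big(\Omega f(\pi)+(1-\Omega)T(\pi)-\delta\big)+O(\epsilon^2|b|+\epsilon^3),\tag{10}$$
where
$$\Omega=\int|\Theta|^2dP=\frac{(1-\lambda)^2(1+\bar\lambda^2)}{(1-\bar\lambda^2)^2}.$$
Since $(1-\lambda)^2\le\Omega\le(1+\bar\lambda^2)/(1+\bar\lambda)^2\le1-\bar\lambda/2$, we have $\lambda/4\le1-\Omega\le2\lambda$.

**Part (ii).** Stability and (8) give $\mathcal I\le O(\epsilon^3)$. In (10), bound the error $O(\epsilon^2|b|)$ by $\chi^2b^2/8+O(\epsilon^4)$. Using (9) and $\epsilon=c_1\delta$, we obtain
$$\chi^2b^2/8+\epsilon^2\big(\Omega f+(1-\Omega)T\big)\le2\epsilon^2\delta.$$
All terms on the left are nonnegative, and $\Omega\ge1/2$. Hence $|b|\le4\epsilon/\chi\le c_0/2$, $f\le4\delta$, and $\lambda T\le8\delta$.

**Part (iii).** Here $b=\mathcal I_0=0$. Equation (10) gives $\mathcal I\le-\epsilon^2\delta/2+O(\epsilon^3)\le-\epsilon^3/4$. Since $1-\kappa^2\ge\epsilon^3$, equation (8) yields $\Psi\le-\epsilon^3/4$. Lemma 3 gives the energy bound. □

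### B.3 Proof of Proposition 2

**Separating the solutions.** We append a Reed–Solomon encoding (Reed & Solomon (1960)). Choose a prime $\mathfrak p\in(2U_0,4U_0]$. For $j=1,\dots,2N_0$, add variables $w'_j\in\{0,\dots,\mathfrak p-1\}$ and $w''_j\in\{0,\dots,N_0U_0\}$, with the equation
$$\sum_{i=1}^{N_0}(j^{i-1}\bmod\mathfrak p)\,w_i=w'_j+\mathfrak p\,w''_j.$$
Every solution extends uniquely, so the graph is unchanged. Distinct polynomials of degree below $N_0$ agree at fewer than $N_0$ points modulo $\mathfrak p$.

The new system has $N=5N_0$ variables, at most $N$ equations, and data bounded by $U=4U_0^2$. *Distinct solutions differ in at least $N/5$ coordinates.* Write its equations as $\sum_i\Lambda_{ji}w_i=\Lambda_{j0}$. Let $i_l$ and $o_l$ be the $l$th input and output coordinates.

**The quadratic function.** A label is a triple $(\rho,i,a)$ consisting of a register $\rho\in\mathbb Z_3$, a coordinate $i$, and a value $a$ in its range. For a distribution $\pi$ on labels, define
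$$\mu^{(e)}_{\rho i}=\sum_a\pi(\rho,i,a)a^e\quad(e=0,1,2),\qquad m_\rho=\sum_i\mu^{(0)}_{\rho i},$$
$$\mathsf d(\rho,i;\rho',i')=\sum_{a,a'}\pi(\rho,i,a)\pi(\rho',i',a')(a-a')^2=\mu^{(2)}_{\rho i}\mu^{(0)}_{\rho'i'}+\mu^{(0)}_{\rho i}\mu^{(2)}_{\rho'i'}-2\mu^{(1)}_{\rho i}\mu^{(1)}_{\rho'i'}.$$
Set
$$\begin{aligned}f_0={}&\sum_{\rho,i}\Big(\mu^{(0)}_{\rho i}-\frac{m_\rho}N\Big)^2+\sum_{\rho,i}\mathsf d(\rho,i;\rho,i)\\&+\sum_{\rho,j}\Big(\sum_i\Lambda_{ji}\mu^{(1)}_{\rho i}-\Lambda_{j0}\frac{m_\rho}N\Big)^2+\sum_{\rho,l}\mathsf d(\rho,o_l;\rho+1,i_l).\end{aligned}$$
Every summand is nonnegative. Let $T_0(\rho,i,a)=\mathbf 1\{a\ne w_i^{\rm g}\}$.

The constant $1$ is a linear form on the simplex. Therefore $f_0-T_0$ is a sum of $r\le25N$ products of linear forms, each with coefficients at most $2U^2$ in absolute value. Condition (5) holds for $f=\vartheta f_0$ and $T=\vartheta T_0$, where $\vartheta=\chi/(100NU^2)^2$. For large enough $C_1$, we also have $L>2r$.

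Apply Proposition 1 with
$$\tau=\frac{c_0}{1000N^2U^2},\qquad\delta=\frac{\vartheta\tau^2}4.$$
The conclusions of its part (ii) become $|b|\le c_0/2$, $f_0\le\tau^2$, and $\lambda T_0\le2\tau^2$. Its part (iii) applies to balanced policies with $f_0+2\lambda T_0\le\tau^2/8$.

For a solution $w$, let $\pi_{\rho,w}$ be uniform on the $N$ labels $(\rho,i,w_i)$. If $\operatorname{out}(w)=\operatorname{in}(w')$, then $f_0$ vanishes on the segment $[\pi_{\rho,w},\pi_{\rho+1,w'}]$.

**The initial policy.** Add $\Gamma$ copies of each of the $2N$ controllers whose label has the form $(0,i,w_i^{\rm s})$. The uniform policy $p_0$ is balanced, with
$$\lambda\le1/\Gamma,\qquad\|\pi-\pi_{0,w^{\rm s}}\|_1\le2|\mathcal L|/\Gamma.$$
These bounds persist on the segment from $p_0$ to a balanced policy with $(\lambda,\pi)=(0,\pi_{0,w^{\rm s}})$.

The function $f_0$ is $200NU^4$-Lipschitz in $\ell_1$. We can therefore choose $\Gamma=(NU)^{O(1)}$ so that, on this segment,
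$$f_0+2\lambda T_0\le\tau^2/8,\qquad\lambda\le c_0/2,\qquad\|\pi-\pi_{0,w^{\rm s}}\|_1\le1/50.$$
In particular, $p_0$ is MSS. Both $M$ and $1/\epsilon$ are $(NU)^{O(1)}$, we have $\epsilon\le1/N_0$, and all data are rational and computable in the stated time.

**Part (i).** First traverse the segment just described. Then follow a graph path from $w^{\rm s}$ to $w^{\rm g}$ using balanced policies with $\lambda=0$. For each edge, transfer the mass to the next or previous register, according to the orientation of the edge. Throughout these transfers, $f_0=0$.

At the goal, $T_0=0$ as well, so we may increase $\lambda$ to $1$. Proposition 1(iii) bounds the energy along the entire path by $(nU_0)^{O(1)}$.

**Decoding a policy.** Suppose $f_0(\pi)\le\tau^2$ and $m_\rho\ge1/4$. The first sum in $f_0$ gives $|\mu^{(0)}_{\rho i}-m_\rho/N|\le\tau$. Hence a heaviest value $w_i$ at $(\rho,i)$ has mass at least $1/(16NU)$. By the second sum, all other values together have mass at most $16NU\tau^2\le\tau$. The restriction of $\pi$ to register $\rho$ therefore satisfies
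$$\big\|\pi|_\rho-m_\rho\pi_{\rho,w}\big\|_1\le3N\tau<1/300.\tag{11}$$
The third sum now gives
$$\frac{m_\rho}N\Big|\sum_i\Lambda_{ji}w_i-\Lambda_{j0}\Big|\le\tau+6NU^2\tau<\frac1{4N}.$$
By integrality, $w$ is a solution. We say that register $\rho$ *holds* $w$.

Any two distinct registers are consecutive in $\mathbb Z_3$. If both have mass at least $1/4$, they hold adjacent solutions. Otherwise a term of the fourth sum would be at least $(16NU)^{-2}>\tau^2$.

Let $w(\pi)$ be the solution held by a heaviest register, breaking ties in a fixed way. We need two facts.

*First,* suppose $f_0(\pi),f_0(\pi')\le\tau^2$ and $\|\pi-\pi'\|_1\le1/50$. The heaviest register of $\pi$ has mass at least $1/3$, so it has mass at least $1/4$ under $\pi'$. If it held different solutions under the two distributions, separation and (11) would give
$$\|\pi-\pi'\|_1\ge\tfrac1{15}-\tfrac2{300}>\tfrac1{50}.$$
It thus holds the same solution, and $w(\pi')$ is equal or adjacent to $w(\pi)$. The same comparison shows that the initial policy decodes to $w^{\rm s}$.

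*Second,* if $w(\pi)\ne w^{\rm g}$, separation and (11) give $T_0(\pi)\ge\frac1{15}-\frac1{300}>\frac1{50}$.

**Part (ii).** Set $\varrho_0=c_0/16$. We show by induction on $k<D$ that
$$|b_k|,\lambda_k\le c_0/2,\qquad f_0(\pi_k)\le\tau^2,\qquad\operatorname{dist}(w^{\rm s},w(\pi_k))\le k.$$
This holds at $k=0$. Suppose it holds at $k$, and $k+1<D$. Then $\lambda_{k+1}\le c_0$, and
$$\|q_{k+1}-q_k\|_1\le\frac{2\varrho_0}{1-\lambda_k}\le\frac{c_0}4<\frac1{50}.$$
Since $|s(1+\epsilon^2\psi_\ell)|\le2$, we get $|b_{k+1}|\le c_0$. Proposition 1(ii) therefore applies. It gives $|b_{k+1}|\le c_0/2$, $f_0(\pi_{k+1})\le\tau^2$, and $\lambda_{k+1}T_0(\pi_{k+1})\le2\tau^2$.

By the first fact, $w(\pi_{k+1})$ is within distance $k+1<D$ of the start, so it is not the goal. By the second fact, $\lambda_{k+1}\le100\tau^2\le c_0/2$. This completes the induction and gives $p_k(\star)\le1/20$. □

## C PROOFS FOR THE LOWER BOUNDS

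### C.1 Proof of Theorem 2

**A counter.** Put $s=\lfloor n/(3C_1)\rfloor$ and $d=\lfloor h^{1/(2C_1)}\rfloor$. Taking $C=2C_1$ ensures $d\ge n$. Use digits $a,a'\in\{0,\dots,d-1\}^s$ and carries $\iota_1,\dots,\iota_{s-1}\in\{0,1\}$, with equations
$$a'_i+d\iota_i=a_i+\iota_{i-1}\quad(1\le i\le s),\qquad\iota_0:=1,\quad\iota_s:=0.$$
The input is $a$ and the output is $a'$.

Read in base $d$, the solutions are exactly the pairs $(j,j+1)$ with $0\le j\le d^s-2$. Their graph is a path. Taking its ends as start and goal gives $D=d^s-2=h^{\Omega(n)}$.

Apply Proposition 2 with $N_0=3s-1$ and $U_0=d$, so that $h_0\le d^{2C_1}\le h$. This proves (c), and Proposition 1(i) proves (a). Also, $\|F_m\|^2\le1+\|v_m\|^2\le4$.

A $\varrho_0$-safe update can be subdivided into at most $\lceil2/\varrho_0\rceil$ steps of length at most $\varrho_0$ between MSS policies. Proposition 2(ii) thus gives $p_k(\star)\le1/20$ for $k\le h^{cn}$, with an absolute constant $c>0$.

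**The cost.** Below, $o(1)$ refers to $n\to\infty$ with $\gamma$ fixed, uniformly in $h$ and $p$. Note that $\epsilon\le1/N_0=o(1)$.

Condition on the switching sequence, and write the expected stage cost as
$$n+2\cdot\mathbf 1\{\sigma(t)\ne\star\}+\mathsf r_t(\sigma(0),\dots,\sigma(t)).$$
All delays in (6) are at least $L$. For $t<L$, both $y_t$ and $u_t$ therefore read only initial coordinates. Their conditional second moments are $\|v_{\sigma(t)}\|^2$ and $\|v_{\sigma(t)}-v_\star\|^2$. We have $\|v_m\|^2=1+O(\epsilon^2)$ for all $m$, and $v_m\perp v_\star$ for $m\ne\star$. Hence
$$\|\mathsf r_t\|_\infty=O((t+1)\epsilon^2)\qquad(t<L).$$

For arbitrary $t$, the coefficient bound in Proposition 1(i) and Minkowski's inequality bound the conditional $L^4$-norms of $y_t$ and $u_t$ by $O(2^{t/L})$. The realized stage cost thus has conditional $L^2$-norm $O(n4^{t/L})$. For large $n$, we have $\gamma4^{1/L}\le\sqrt\gamma$. Splitting the sum at $L=\lfloor n/10\rfloor$ gives
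$$J(p)=\frac{n+2(1-p(\star))}{1-\gamma}+\sum_{t\ge0}\gamma^t\mathbb E_p\mathsf r_t,\qquad\sum_{t\ge0}\gamma^t(t+1)^2\|\mathsf r_t\|_\infty=o(1).\tag{12}$$

The derivative of $\mathbb E_p\mathsf r_t$ in a direction of unit $\ell_1$-norm is at most $(t+1)\|\mathsf r_t\|_\infty$. Put $\mathsf g=2/(1-\gamma)$. Since $\|e_\star-p\|_1=2(1-p(\star))$, we obtain
$$\begin{aligned}J(p)-J(e_\star)&=(\mathsf g+o(1))(1-p(\star)),\\-\mathcal A_\star(p)&=(\mathsf g+o(1))(1-p(\star)),\\\mathcal A_m(p)-\mathcal A_\star(p)&=\mathsf g+o(1)\qquad(m\ne\star).\end{aligned}\tag{13}$$
These relations prove uniqueness of the minimizer, inequality (7), and the cost bounds in (d).

**The gradient estimator.** Let $\mathsf c_t$ denote the realized stage cost. The source paper's estimator is $\sum_t\sum_{t'\ge t}\gamma^{t'}\mathsf c_{t'}(e_{\sigma(t)}-p)$. Its norm is at most $\sqrt2\sum_t(t+1)\gamma^t\mathsf c_t$. The preceding $L^2$-bound makes its variance finite, uniformly in $p$.

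**Unconstrained gradient descent.** The score of $t+1$ softmax draws, and its Jacobian, have norm $O(t+1)$. The Hessian of $\mathbb E_{p_\theta}\mathsf r_t$ therefore has norm $O((t+1)^2\|\mathsf r_t\|_\infty)$. By (12), $\theta\mapsto J(p_\theta)$ is smooth with a constant depending only on $\gamma$. Let $\eta$ be the reciprocal of that constant.

As in the bandit analysis of Mei et al. (2020), the best controller keeps the largest logit. Indeed, if $p(\star)\ge p(m)$, then (13) gives
$$-p(m)\mathcal A_m(p)\le-p(m)\mathcal A_\star(p)\le-p(\star)\mathcal A_\star(p).$$
Starting from $\theta_0=0$, we thus have $p_{\theta_k}(\star)\ge1/M$ at every step.

Write $\Delta_k=J(p_{\theta_k})-J^\star$. Inequality (7) gives $\Delta_k\le2M\|\nabla_\theta J(p_{\theta_k})\|$. Smoothness then yields $\Delta_{k+1}\le\Delta_k-\eta\Delta_k^2/(8M^2)$. Hence $1/\Delta_k$ increases by at least $\eta/(8M^2)$ per step, which proves (b). □

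### C.2 Proof of Theorem 3

**Hardness.** Take a deterministic polynomial-space machine and an input. Encode configurations as bit strings, with a unique accepting configuration that is a fixed point. Malformed strings map to themselves. A polynomial-size NAND circuit computes the successor map.

Give every wire a binary variable. For a gate with inputs $w_1,w_2$ and output $w_3$, introduce a binary slack $w_4$ and impose
$$w_1+w_2+2w_3=2+w_4.$$
This equation forces the correct output and determines the slack. The resulting transition system has one solution per configuration, and its graph is the undirected successor graph.

In such a graph, the component of a fixed point consists exactly of the configurations whose orbit reaches it (compare Lewis & Papadimitriou (1982)). Taking the initial and accepting configurations as start and goal, we have $D<\infty$ exactly when the machine accepts. Proposition 2, with $U_0=N_0$ and $n=\lceil C_1N_0\rceil$, gives the two promised cases. In the second case we subdivide $\varrho_0$-safe updates as in C.1.

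Every certified segment is MSS, and the certificate of an MSS policy remains valid in a neighborhood of it. Reachability by finitely many certified updates is therefore the same as lying in one connected component of the MSS set. The two promised cases are thus yes- and no-instances, respectively.

**Membership.** First check that the two endpoints are MSS. For an MSS policy, the solution $S$ of the Lyapunov equation in (2) with $\mathcal Q=I$ is unique and depends continuously on $p$. It has a unique factorization $S=\mathsf L\mathsf D\mathsf L^\top$, with $\mathsf L$ unit lower triangular and $\mathsf D$ positive diagonal.

The triples $(p,\mathsf L,\mathsf D)$ form a set homeomorphic to the MSS set. It is described by polynomially many rational equations and inequalities of degree at most four. The triples of the two endpoints are rational and computable in polynomial time. Finally, whether two rational points lie in the same connected component of a set so described is decidable in polynomial space (Canny (1988)). □
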